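# A Short Proof of Coverage and Shrinkage for CELEUS via Reciprocal Capital

Claude

*Autonomous unpublished manuscript*

## Abstract

What does it take to prove that an anytime-valid confidence interval (CI) for an LLM's risk becomes narrow? For CELEUS, Zhou, Ye, Chen, Li and Liu prove coverage and a near-parametric shrinkage rate. Their argument uses a burn-in period, an expansion of the log-capital, and Freedman's inequality stitched over dyadic epochs. This paper proves the same theorem, under the same assumptions, without these steps. We use two elementary facts: (i) each one-sided log-capital has a deterministic minimum **slope** in the candidate value, and (ii) its **height** at the true value is bounded below by Ville's inequality, applied to the compensated reciprocal of the capital. Dividing the distance to the rejection threshold by the slope bounds the width. The resulting bound is also stronger: it has explicit constants, holds from the first round, and saves a factor $\log\log t$ when the weighted cumulative variance is bounded.

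## 1 Introduction

Sequential evaluation of a large language model (LLM) reveals the losses in a fixed pool one at a time, until a CI for the risk is short enough. Such a procedure needs two guarantees: the CIs must cover the risk at all rounds simultaneously, and they must shrink. Zhou et al. [1] establish both for CELEUS, which feeds a surrogate-corrected signal into the hedged capital process of Waudby-Smith and Ramdas [2]. This is their main theoretical result, stated for the pool risk in [1, Thm. 5] and for the population risk in [1, Thm. 6].

Coverage follows quickly from Ville's inequality. The difficulty is shrinkage, because every distant candidate must be rejected, at every round, on a single event of high probability. The bets are clipped at a level that depends on the candidate, and the two directions may use different bets. The proof in [1] waits until clipping is inactive, extracts two candidate-independent martingales from an expansion of the logarithm, and bounds them epoch by epoch.

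**Key Idea.** We use probability at only one candidate, the true pool risk. There each capital factor has the form $1+Y$ with $Y$ conditionally centered, and the identity
$$
\frac1{1+Y}=1-Y+\frac{Y^2}{1+Y}
$$
shows that the reciprocal capital grows in conditional mean only through the variance. All other candidates are then handled by differentiating the logarithm of one factor. The derivative bound holds whether or not the bet is clipped.

**Technical Contributions.** We give a complete proof of [1, Thms. 5 and 6] that invokes no result of [1]. Its only external tools are Ville's and Hoeffding's inequalities, both of which [1] already needs for coverage. The proof yields a width of order $\sqrt{\log(t+1)/t}\,(1+Q_t)$, where $Q_t$ is the weighted cumulative variance of the signals. This implies the bound in [1] (see Thm. 4, Sec. 4). App. A credits the ingredients and compares the argument with earlier ones.

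## 2 Coverage and Shrinkage: Setup and Overview

We work in the setting of [1]. A pool of $N$ samples has losses $\ell_1,\dots,\ell_N$ and fixed surrogate scores $\tilde\ell_1,\dots,\tilde\ell_N$, all in $[L,U]$. The *pool risk* is $R_N=\frac1N\sum_j\ell_j$. In the *population setup*, the samples are i.i.d. and the model is fixed in advance, so the losses are i.i.d. Their mean $R$ is the *population risk*. Only Thm. 5 uses this setup.

Let $\mathcal F_t$ be generated by the complete pool, the preprocessing information including the surrogate scores, and the first $t$ selected indices $i_1,\dots,i_t$. In particular, $R_N$ is $\mathcal F_0$-measurable. Write $\mathcal J_t=\{1,\dots,N\}\setminus\{i_1,\dots,i_t\}$. Round $t$ selects $i_t\in\mathcal J_{t-1}$ with probabilities $q_t(j)=\Pr(i_t=j\mid\mathcal F_{t-1})$. A sequence is *predictable* if its $t$-th term is $\mathcal F_{t-1}$-measurable. The width of a set is its supremum minus its infimum, and the empty set has width zero.

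We use two classical inequalities.

- **Ville [3].** If $(W_t)_{0\le t\le N}$ is a nonnegative supermartingale with $W_0=1$, then $\Pr(\max_tW_t\ge1/\delta)\le\delta$ for every $\delta\in(0,1)$.
- **Hoeffding [4].** If $\ell_1,\dots,\ell_N$ are i.i.d. in $[L,U]$ with mean $R$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
|R_N-R|\le\Delta_N(\delta):=(U-L)\sqrt{\frac{\log(2/\delta)}{2N}}.
$$

Ville's inequality serves two purposes. It keeps the capital at $R_N$ from becoming too large, which gives coverage, and from becoming too small, which gives shrinkage.

## 3 The CELEUS Construction

We recall the procedure of [1] without changing it. Fix $\theta,c\in(0,1)$ and positive $\alpha_1,\alpha_2$ with $\alpha=\alpha_1+\alpha_2<1$.

**CIs for the pool risk.** The signal at round $t$ is
$$
\hat S_t=\frac1N\Bigg(\sum_{j\notin\mathcal J_{t-1}}\ell_j+\sum_{j\in\mathcal J_{t-1}}\tilde\ell_j+\frac{\ell_{i_t}-\tilde\ell_{i_t}}{q_t(i_t)}\Bigg).\tag{1}
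$$
Given predictable bounds $a_t<b_t$, the signal and a candidate $\upsilon\in[L,U]$ are rescaled to
$$
\bar S_t=\frac{\hat S_t-a_t}{b_t-a_t},\qquad \bar\upsilon_t=\frac{\upsilon-a_t}{b_t-a_t}.
$$
Predictable base bets $\tilde\lambda_t^+,\tilde\lambda_t^-$ are clipped to
$$
\lambda_t^+(\upsilon)=|\tilde\lambda_t^+|\wedge\frac1{\bar\upsilon_t+c},\qquad
\lambda_t^-(\upsilon)=|\tilde\lambda_t^-|\wedge\frac1{1-\bar\upsilon_t+c}.
$$
The one-sided capitals are
$$
\mathcal K_t^+(\upsilon)=\prod_{i=1}^t\big(1+\lambda_i^+(\upsilon)(\bar S_i-\bar\upsilon_i)\big),\qquad
\mathcal K_t^-(\upsilon)=\prod_{i=1}^t\big(1-\lambda_i^-(\upsilon)(\bar S_i-\bar\upsilon_i)\big),
$$
and the confidence set for $R_N$ is
$$
\mathcal M_t=\bigcap_{i\le t}\Big\{\upsilon\in[L,U]:\ \theta\mathcal K_i^+(\upsilon)+(1-\theta)\mathcal K_i^-(\upsilon)<1/\alpha_1\Big\}.
$$

**CIs for the population risk.** The set reported for $R$ is the Minkowski enlargement
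$$
C_t=\big(\mathcal M_t\oplus[-\Delta_N(\alpha_2),\Delta_N(\alpha_2)]\big)\cap[L,U].
$$

## 4 Theoretical Analysis

Throughout, we impose the four assumptions of [1], which are listed with the proofs in App. B. In particular, the scaling widths $b_t-a_t$ lie in $[\underline\Delta,\overline\Delta]$, and $|\tilde\lambda_t^\pm|\sqrt{t\log(t+1)}$ lies in $[\underline\gamma,\overline\gamma]$. Define
$$
r_t=\sqrt{\frac{\log(t+1)}t},\qquad
Q_t=\sum_{i=1}^t\frac{\operatorname{Var}(\hat S_i\mid\mathcal F_{i-1})}{i\log(i+1)},
$$
and the constants
$$
A=\overline\Delta\Big(3+\frac1{\underline\gamma}\Big),\qquad
B=\Big(1+\frac1c\Big)\frac{\overline\gamma^2}{\underline\Delta^2}.
$$

**Mean of the signal.** We begin with the unbiasedness observed in [1, Thm. 3], which we reprove.

**Lemma 1.** *For $1\le t\le N$, $\mathbb E[\hat S_t\mid\mathcal F_{t-1}]=R_N$.*

**Slope in the candidate.** The next lemma compares different candidates along a fixed sample path.

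**Lemma 2.** *For $1\le t\le N$ and $L\le u\le v\le U$,*
$$
\log\frac{\mathcal K_t^+(u)}{\mathcal K_t^+(v)}\ge\frac{v-u}{Ar_t},\qquad
\log\frac{\mathcal K_t^-(v)}{\mathcal K_t^-(u)}\ge\frac{v-u}{Ar_t}.
$$

**Height at the true risk.** At the candidate $R_N$, each capital can be controlled from both sides.

**Lemma 3.** *For each sign $s\in\{+,-\}$, the process $\mathcal K_t^s(R_N)$ is a positive martingale and $e^{-BQ_t}/\mathcal K_t^s(R_N)$ is a positive supermartingale. Both equal $1$ at $t=0$.*

**Coverage and shrinkage for the pool risk.** Combining slope and height gives the main result.

**Theorem 4.** *Fix $\omega\in(0,1)$ and set*
$$
\Lambda=\log\frac2{\alpha_1\,\omega\min\{\theta,1-\theta\}},\qquad G=3A\big(2\Lambda+B\overline\Delta^2\big).
$$
*For every $N$, the following hold.*

*(a) With probability at least $1-\alpha_1$, $R_N\in\mathcal M_t$ for all $1\le t\le N$.*

*(b) With probability at least $1-\omega$, for all $1\le t\le N$ and all $\upsilon\in\mathcal M_t$,*
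$$
|\upsilon-R_N|\le Ar_t(\Lambda+BQ_t).\tag{2}
$$

*(c) On the event in (b), for all $8\le t\le N$,*
$$
\operatorname{width}(\mathcal M_t)\le G\log\log t\sqrt{\frac{\log t}t}
\le G\sqrt{\frac{\log t\,\log\log t}{t}\big(\log\log t+Q_t\big)}.\tag{3}
$$
*Consequently, if $N\to\infty$ and $t_N\to\infty$ with $t_N\le N$, then the width of $\mathcal M_{t_N}$ for the pool of size $N$ is $O_{\mathbb P}\big(\log\log t_N\sqrt{\log t_N/t_N}\big)$ and tends to zero in probability.*

The last expression in (3) is the bound of [1, Thm. 5], which is asserted there for $t\ge t_0$ with a threshold $t_0\ge8$. Parts (a) and (c) therefore contain that theorem in full.

Part (b) says more. The bound of [1] remains of order $\log\log t\sqrt{\log t/t}$ even when $Q_t=0$, whereas (2) is of order $\sqrt{\log t/t}$ whenever $Q_t$ is bounded.

**Coverage and shrinkage for the population risk.** The final statement is [1, Thm. 6].

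**Theorem 5.** *In the population setup, for every $N$, with probability at least $1-\alpha$, $R\in C_t$ for all $1\le t\le N$. For every such $t$,*
$$
\operatorname{width}(C_t)\le\operatorname{width}(\mathcal M_t)+2\Delta_N(\alpha_2).
$$
*If $N\to\infty$ and $t_N\to\infty$ with $t_N\le N$, then*
$$
\operatorname{width}(C_{t_N})=O_{\mathbb P}\Big(\log\log t_N\sqrt{\log t_N/t_N}\Big)+O\big(N^{-1/2}\big),
$$
*which tends to zero in probability.*

## 5 Conclusion

The coverage and shrinkage of CELEUS both follow from the behavior of its capitals at the true pool risk. An upper bound keeps that value in the confidence set. A lower bound, together with a deterministic slope, excludes every distant value. The sampling design enters only through Lemma 1, so Thm. 4 also holds for any other conditionally unbiased signal that satisfies the scaling and betting assumptions.

## Appendix A: Additional Discussions

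### A.1 Related work

**Signals and coverage.** The signal (1) comes from [1] and uses inverse-probability weighting in the manner of Horvitz and Thompson [5]. Shekhar et al. [6] had earlier combined betting with weighted sampling without replacement and side information. Our arguments for Lemma 1, Thm. 4(a) and the passage to the population risk are the standard ones, as in [1, 2]. The contribution here is the width argument.

**Monotonicity of the capital.** The monotonicity of the one-sided capitals in the candidate goes back to [2]. Zhou et al. record it, together with the two branches in (5) below, when discussing conservative numerical inversion, but their width proof does not use it. Lemma 2 is a quantitative form of that observation.

**Negative moments.** Bounding a lower tail through a negative moment is Chernoff's method, and compensating a product to obtain a supermartingale is classical [7, 8]. Forré [9] uses negative moments of the capital to study type-II errors under an alternative. Lemma 3 applies the same general idea under the true null, at the single exponent $-1$, where the required estimate follows from an algebraic identity.

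### A.2 Comparison with closely related proofs

**The original proof.** The proof in [1] is the only earlier proof of the full theorem that we know. Its steps compare with ours as follows.

| Task | Proof in [1] | This paper |
|---|---|---|
| Handle clipping | Burn-in time and a separate bound for early rounds | Included in the slope bound |
| Treat all candidates | Expansion into drift, noise and quadratic terms, each estimated separately | The same slope bound |
| Control the noise | A variance-adaptive form of Freedman's inequality | The reciprocal identity and Ville's inequality |
| Treat all rounds | Dyadic epochs with a summable error schedule | Already given by Ville's inequality |

**Other width arguments.** Waudby-Smith and Ramdas [2, App. E.2] and Shekhar and Ramdas [10, Thm. 3.2] bound the asymptotic width of fixed-sample hedged CIs by enclosing them in larger, tractable intervals. Those results concern independent data and use the same bets in both directions, so they do not give Thm. 4. The sequential bounds in [10] concern a different, mixture-based strategy. Hsu and Shekhar [11] apply Freedman's inequality on a finite grid of candidates for another LLM evaluation procedure.

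One could shorten the proof in [1] by replacing Freedman's inequality with the predictable Hoeffding supermartingale of [2, Sec. 3.1]. That change removes the epochs. It retains the burn-in and the expansion, needs Hoeffding's moment-generating-function bound, and discards the variance dependence in (2).

## Appendix B: Detailed Proofs

### B.1 Assumptions

The following are Assumptions 1–4 of [1]. All constants are deterministic and independent of $N$ and $t$. The conditions hold almost surely, and we discard the exceptional null set. In [1], predictability is required with respect to the evaluator's smaller filtration, which implies the predictability used here.

**Assumption 1.** All $\ell_j$ and $\tilde\ell_j$ lie in $[L,U]$.

**Assumption 2.** For some $\beta\in(0,1]$, $q_t(j)\ge\beta/(N-t+1)$ whenever $j\in\mathcal J_{t-1}$.

**Assumption 3.** The predictable interval $[a_t,b_t]$ contains both $\hat S_t$ and $[L,U]$, and $0<\underline\Delta\le b_t-a_t\le\overline\Delta<\infty$.

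**Assumption 4.** The base bets are predictable and do not depend on $\upsilon$. For constants $0<\underline\gamma\le\overline\gamma<\infty$,
$$
\frac{\underline\gamma}{\sqrt{t\log(t+1)}}\le|\tilde\lambda_t^\pm|\le\frac{\overline\gamma}{\sqrt{t\log(t+1)}}.
$$

By Assumption 3, $\bar S_i,\bar\upsilon_i\in[0,1]$. The *reflection* $(\bar S_i,\bar\upsilon_i,\tilde\lambda_i^+)\mapsto(1-\bar S_i,1-\bar\upsilon_i,\tilde\lambda_i^-)$ turns a factor of $\mathcal K^+$ into the corresponding factor of $\mathcal K^-$. Every factor of $\mathcal K^+$ satisfies
$$
1+\lambda_i^+(\upsilon)(\bar S_i-\bar\upsilon_i)\ge1-\frac{\bar\upsilon_i}{\bar\upsilon_i+c}\ge\frac c{1+c},\tag{4}
$$
and by reflection the factors of $\mathcal K^-$ are also at least $c/(1+c)$.

### B.2 Proof of Lemma 1

The two sums in (1) are $\mathcal F_{t-1}$-measurable. Since $q_t(j)>0$ on $\mathcal J_{t-1}$, the last term inside the parentheses has conditional mean $\sum_{j\in\mathcal J_{t-1}}(\ell_j-\tilde\ell_j)$. The surrogate scores cancel, leaving $\frac1N\sum_j\ell_j=R_N$. ∎

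### B.3 Proof of Lemma 2

Fix $i\le t$, and write $x=\bar S_i$ and $h=1/|\tilde\lambda_i^+|$. As a function of $z=\bar\upsilon_i\in[0,1]$, the $i$-th factor of $\mathcal K_t^+$ is
$$
\varphi(z)=1+\frac{x-z}{\max\{h,z+c\}}=
\begin{cases}(h+x-z)/h,& z+c\le h,\\[2pt] (x+c)/(z+c),& z+c\ge h.\end{cases}\tag{5}
$$
This function is continuous, and it is positive by (4). On the two pieces, $-(\log\varphi)'$ equals $1/(h+x-z)$ and $1/(z+c)$, respectively. Both values are at least $1/(h+2)$.

By Assumption 4 and $2<3\sqrt{\log2}$,
$$
h+2\le(3+1/\underline\gamma)\sqrt{t\log(t+1)}.
$$
Also $dz/d\upsilon\ge1/\overline\Delta$. Hence each of the $t$ log-factors decreases in $\upsilon$ at rate at least $1/\big(A\sqrt{t\log(t+1)}\big)$, and their sum decreases at rate at least $1/(Ar_t)$. Integrating from $u$ to $v$ proves the first inequality. Reflection gives the second. ∎

### B.4 Proof of Lemma 3

Write $\mathcal K_t^s(R_N)=\prod_{i\le t}(1+Y_i)$, where
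$$
Y_i=s\,\frac{\lambda_i^s(R_N)}{b_i-a_i}\,(\hat S_i-R_N).
$$
The variables $Y_i$ are bounded, and the coefficient of $\hat S_i-R_N$ is predictable. Lemma 1 gives $\mathbb E[Y_i\mid\mathcal F_{i-1}]=0$. With (4), this shows that $\mathcal K_t^s(R_N)$ is a positive martingale.

Again by (4),
$$
\frac1{1+Y_i}=1-Y_i+\frac{Y_i^2}{1+Y_i}\le1-Y_i+\Big(1+\frac1c\Big)Y_i^2.
$$
Taking conditional expectations and using Assumptions 3 and 4,
$$
\mathbb E\Big[\frac1{1+Y_i}\,\Big|\,\mathcal F_{i-1}\Big]
\le1+B\,\frac{\operatorname{Var}(\hat S_i\mid\mathcal F_{i-1})}{i\log(i+1)}
\le e^{B(Q_i-Q_{i-1})}.
$$
Multiplying by the $\mathcal F_{i-1}$-measurable quantity $e^{-BQ_i}/\mathcal K_{i-1}^s(R_N)$ gives the supermartingale inequality. ∎

### B.5 Proof of Theorem 4

**Step 1: Coverage.** By Lemma 3, $\theta\mathcal K_t^+(R_N)+(1-\theta)\mathcal K_t^-(R_N)$ is a positive martingale starting at $1$. By Ville's inequality, it stays below $1/\alpha_1$ with probability at least $1-\alpha_1$. Since $R_N\in[L,U]$, this proves (a).

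**Step 2: Shrinkage.** Apply Ville's inequality at level $\omega/2$ to each of the two supermartingales in Lemma 3. With probability at least $1-\omega$,
$$
-\log\mathcal K_t^s(R_N)<\log(2/\omega)+BQ_t\qquad\text{for all }t\le N\text{ and both signs }s.
$$
Work on this event and let $\upsilon\in\mathcal M_t$. Choose $s=+$ if $\upsilon\le R_N$, and $s=-$ otherwise. Both capitals are positive, so the definition of $\mathcal M_t$ gives $\mathcal K_t^s(\upsilon)<1/(\alpha_1\min\{\theta,1-\theta\})$. By Lemma 2,
$$
\frac{|\upsilon-R_N|}{Ar_t}\le\log\mathcal K_t^s(\upsilon)-\log\mathcal K_t^s(R_N)<\Lambda+BQ_t.
$$
This proves (b).

**Step 3: The rate.** Let $t\ge8$, so that $\log\log t>0.73$. Bounding the first three terms numerically and the rest by an integral,
$$
\sum_{i=1}^t\frac1{i\log(i+1)}\le2.14+\int_3^t\frac{dx}{x\log x}\le4\log\log t.
$$
Given $\mathcal F_{i-1}$, the signal lies in an interval of length at most $\overline\Delta$, so its conditional variance is at most $\overline\Delta^2/4$. Thus $Q_t\le\overline\Delta^2\log\log t$.

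We also have $\Lambda\le2\Lambda\log\log t$ and $2r_t\le3\sqrt{\log t/t}$. By (b),
$$
\operatorname{width}(\mathcal M_t)\le2Ar_t(\Lambda+BQ_t)\le G\log\log t\sqrt{\log t/t}.
$$
The second inequality in (3) holds because $Q_t\ge0$. Finally, $\omega$ was arbitrary and $G$ depends on neither $N$ nor $t$. This gives the $O_{\mathbb P}$ statement and hence convergence in probability. ∎

### B.6 Proof of Theorem 5

By Thm. 4(a), Hoeffding's inequality and a union bound, with probability at least $1-\alpha_1-\alpha_2$ we have both $R_N\in\mathcal M_t$ for all $t$ and $|R-R_N|\le\Delta_N(\alpha_2)$. Since $R\in[L,U]$, on this event $R\in C_t$ for all $t$.

Enlarging a set by $\Delta_N(\alpha_2)$ on each side adds at most $2\Delta_N(\alpha_2)$ to its width, and intersecting with $[L,U]$ cannot increase the width. This proves the width inequality. The rate follows from Thm. 4(c) and $\Delta_N(\alpha_2)=O(N^{-1/2})$. ∎
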